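# Global Geometry of Variable Projection: Which Point Spread Functions Have No Spurious Minima?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting the width of a point spread function (PSF) to spikes at known locations is a non-convex least-squares problem, and existing guarantees for it are local. We ask for which PSFs the loss has no spurious local minimizer, whatever the support and the amplitudes. Under a mild Fourier decay condition, we prove that this happens exactly when the PSF is a strictly geometric stable density. Among PSFs of finite variance, only the Laplace kernel and the one-sided exponentials qualify. For geometric stable kernels, the true width is the only stationary point, and the loss is strictly convex on an explicit interval that does not depend on the separation. For Gaussian, Lorentzian and Voigt kernels, and for $e^{-|t|^u}$ with $u\neq1$, barriers occur arbitrarily close to the true width.

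## I. Introduction

A train of spikes at known locations, blurred by a PSF of unknown width, is linear in the amplitudes and nonlinear in the width. Variable projection [1] eliminates the amplitudes and leaves a non-convex function of the width. This is the basic case of *PSF unmixing*. It arises when spectral line widths are fitted, or when an instrument is calibrated on known point sources.

Michelena, Ferreira Da Costa and Picheral [2]–[4] bound the strong basin of attraction of this problem through a coherence controlled by the minimal separation of the spikes. Kalra, Ferreira Da Costa and Lee [5] obtain a basin for unknown locations and a known PSF, also under a separation condition. In [2], the $u$-Laplace kernels $e^{-|t|^u/x^u}$ are compared, and faster tails are found to give a better local geometry at a given separation. This suggests a question about the kernel alone: *for which PSFs is the landscape free of spurious minima on every support?*

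Global results are known for neighboring problems. In system identification with a known input, a positive real condition on the ratio of the true and fitted filters excludes false minima [6]–[8]. Our gradient identity (3) carries that idea over to an unknown input on an arbitrary support. Blind deconvolution has no spurious stationary points on a suitable set under a near-isometry [9], and the Laplace kernel has a favorable landscape in feature selection [10]. These results give sufficient conditions. We know of no earlier characterization of the kernels with a benign landscape.

Our contributions are the following.

- We prove that a PSF has no spurious minimizer on any support if and only if it is strictly geometric stable (Theorem 1). Necessity is the main difficulty.
- For these kernels we give global gradient bounds, a universal interval of convexity, and a noise bound for all stationary points (Theorem 2).
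- For other standard kernels we show that no basin of attraction is uniform over supports and amplitudes (Theorem 3). In the $u$-Laplace family, $u=1$ is the only exception.

Section II states the results and proves sufficiency. Section III proves necessity. Section IV treats specific kernels, and Section V concludes.

Throughout, $\hat f(\omega)=\int f(t)e^{-i\omega t}\,dt$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$ or $\ell^2(\mathbb Z)$. We write $a\lesssim b$ for $a\le Cb$, where $C$ does not depend on the running variables.

## II. Global Geometry of Width Estimation

### A. Problem Formulation

A kernel $g$ is *admissible* if it is a probability density on $\mathbb R$ and $|\hat g(\omega)|\lesssim|\omega|^{-s}$ for some $s>1/2$. Every density of bounded variation is admissible. An admissible kernel lies in $L^2$ and satisfies $|\hat g(\omega)|<1$ for $\omega\ne0$. All kernels below are admissible. We set $g_x(t)=x^{-1}g(t/x)$ for $x>0$.

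An *instance* consists of a finite support $\mathcal T=\{t_1,\dots,t_q\}$, a width $x^\star>0$, and amplitudes $\mathbf y^\star\in\mathbb R^q\setminus\{0\}$. We observe
$$z=z^\star+w,\qquad z^\star=\sum_{k=1}^q y_k^\star\,g_{x^\star}(\cdot-t_k),$$
where $w\in L^2(\mathbb R)$ is real noise. This is the model of [2] with one group of spikes, observed in continuous time.

For any set $\mathcal T\subset\mathbb R$, let $V_x$ be the closed span of $\{g_x(\cdot-t):t\in\mathcal T\}$, and let $d_x(z)=\operatorname{dist}(z,V_x)$. The projected loss of an instance is
$$\mathcal L(x)=\tfrac12 d_x(z)^2 .$$
The atoms are linearly independent, so $\mathcal L$ is continuous. Its local minimizers correspond one to one with those of the joint least-squares loss, so Theorem 1 applies to both formulations.

**Definition 1 (Benign kernel).** A kernel is *benign* if, for every noiseless instance, $x^\star$ is the only local minimizer of $\mathcal L$ on $(0,\infty)$.

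**Definition 2 (Geometric stable kernel).** A kernel is *geometric stable* with index $\alpha>0$ if, for some $c\in\mathbb C\setminus\{0\}$,
$$\hat g=\frac1{1+\psi},\qquad \psi(\omega)=c\,\omega^\alpha\ \ (\omega\ge0),\qquad \psi(-\omega)=\overline{\psi(\omega)}. \tag{1}$$

The bound $|\hat g|\le1$ near the origin forces $\operatorname{Re}c\ge0$, and admissibility means $\alpha>1/2$. These densities are the strictly geometric stable laws of probability theory [11], [12]. The symmetric ones are the Linnik densities.

### B. Classification of Benign Kernels

**Theorem 1 (Classification).** *An admissible kernel is benign if and only if it is geometric stable. In particular, the only benign kernels of finite variance are*
$$\frac{1}{2|b|}e^{-|t/b|}\qquad\text{and}\qquad \frac1{|b|}e^{-t/b}\,\mathbf 1_{\{t/b>0\}},\qquad b\ne0 .$$

The proof is completed in Section III-D. Sufficiency follows from the next result.

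**Theorem 2 (Landscape of geometric stable kernels).** *Let $g$ be geometric stable with index $\alpha$, and fix any instance. Regard $\mathcal L$ as a function of $\lambda=(x/x^\star)^\alpha$. Put $\Lambda=\max\{\lambda,1/\lambda\}$ and $J=d_{x^\star}(g_{x^\star}*z^\star)$. Then $J>0$, and the following hold.*

*(a) If $w=0$ and $\lambda\neq1$, then $\mathcal L(\lambda)\ge\frac12J^2(1-1/\Lambda)^2$ and*
$$\min\{1,1/\lambda\}\le\frac{(\lambda-1)\mathcal L'(\lambda)}{2\mathcal L(\lambda)}\le\max\{1,1/\lambda\}. \tag{2}$$

*(b) If $w=0$, then $\mathcal L''(1)=J^2$ and*
$$\mathcal L''(\lambda)\ge J^2\,\frac{9\lambda-1}{8}\ \ \text{on }[\tfrac19,1],\qquad \mathcal L''(\lambda)\ge J^2\,\frac{3-2\lambda}{\lambda^4}\ \ \text{on }[1,\tfrac32].$$

*(c) If $\varrho=\|w\|/J>0$, every stationary point satisfies $\Lambda\le1+5\varrho$ or $\Lambda>1/(4\varrho)$.*

*Proof.* Rescale $\psi$ so that the kernel at parameter $\lambda$, denoted $k_\lambda$, has transform $1/(1+\lambda\psi)$. Since $\operatorname{Re}\psi\ge0$, the values of $\hat k_\lambda$ lie in the disk with diameter $[0,1]$. The map $\lambda\mapsto k_\lambda$ is smooth in $L^2$, and
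$$\lambda\,\partial_\lambda k_\lambda=k_\lambda*k_\lambda-k_\lambda,\qquad (\lambda-1)\,k_\lambda*k_1=\lambda k_\lambda-k_1 .$$
Write $z^\star=k_1*\mu^\star$ with $\mu^\star=\sum_k y_k^\star\delta_{t_k}$. If $J=0$, then $\hat k_1\hat\mu^\star$ is a finite trigonometric sum. It tends to zero at infinity, so it vanishes, which contradicts $\mathbf y^\star\ne0$.

*Gradient identity.* Let $v=k_\lambda*\mu$ be the least-squares fit and $r=z-v$ the residual. Then $r$ is orthogonal to every $k_\lambda(\cdot-t_k)$. The envelope formula and the first identity above give
$$\lambda\mathcal L'=-\langle r,\lambda\,\partial_\lambda k_\lambda*\mu\rangle=-\langle r,k_\lambda*v\rangle .$$
The second identity gives
$$(\lambda-1)\langle r,k_\lambda*z^\star\rangle=-\langle r,z^\star\rangle=-\langle r,r-w\rangle .$$
Substituting $v=z^\star-(r-w)$, we obtain
$$(\lambda-1)\,\mathcal L'(\lambda)=\langle r,\mathbf M(r-w)\rangle, \tag{3}$$
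where $\mathbf M$ is the Fourier multiplier with symbol $\big(1+(\lambda-1)\hat k_\lambda\big)/\lambda$. This symbol lies in the disk whose diameter joins $1$ and $1/\lambda$. Its real part is therefore at least $\min\{1,1/\lambda\}$, and its modulus is at most $\max\{1,1/\lambda\}$.

*Part (a).* Let $w=0$. Then $r$ is the component of $(k_1-k_\lambda)*\mu^\star$ orthogonal to the current atoms. Hence $\|r\|/|\lambda-1|\to J$ as $\lambda\to1$, and $\mathcal L''(1)=J^2$. By (3), $\mathcal L$ is monotone on each side of $1$. It is thus positive for $\lambda\ne1$, and (2) follows from (3). By (2), the derivative of $\log(\|r\|/|\lambda-1|)$ lies in $[-1/\lambda,0]$. Integrating from $1$ gives
$$\|r\|\ge J|\lambda-1|\min\{1,1/\lambda\}=J(1-1/\Lambda).$$

*Part (b)* is proved in Appendix A.

*Part (c).* At a stationary point, (3) gives $\|r\|\le\Lambda\|w\|$. Part (a), applied to $z^\star$, gives $J(1-1/\Lambda)\le\|r\|+\|w\|$. Hence $\Lambda-1\le\Lambda(\Lambda+1)\varrho$. If $\Lambda\le1/(4\varrho)$, this forces $\Lambda\le5/3$, and then $\Lambda-1\le\frac{40}9\varrho$. ∎

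For most other kernels, the failure occurs arbitrarily close to the ground truth. To state this, write $h=|\hat g|$.

**Definition 3 (Regular kernel).** A kernel is *regular* if $h>0$ everywhere and there is $\sigma>1/2$ such that, for each fixed $\gamma>1$,
$$(1+\omega')^\sigma h(\omega')\lesssim(1+\omega)^\sigma h(\omega)\qquad\text{whenever }\omega'\ge\gamma\omega\ge0. \tag{4}$$

**Theorem 3 (Collapse of the basin).** *Suppose that $g$ is not geometric stable, and that either $g$ is regular or $\hat g$ has an isolated zero. Then, for every $\gamma>1$ sufficiently close to $1$, some noiseless instance satisfies*
$$\mathcal L(x^\star/\gamma^2)<\mathcal L(x^\star/\gamma).$$

In such an instance, a barrier at $x^\star/\gamma$ separates the initialization $x^\star/\gamma^2$ from the ground truth.

### Discussion

For the Laplace kernel, Theorem 2 says that the loss is strictly convex in $x^2$ for $x^\star/3<x<\sqrt{3/2}\,x^\star$. It also says that the negative gradient points to $x^\star$ from every initialization. Neither statement involves the separation, the number of spikes, or the dynamic range.

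The restriction to one group is needed, because with two groups no kernel is benign. Take one unit spike per group, at $0$ and $\Delta$, with widths $(1,2)$. Distinct dilates of a nonzero $L^2$ function are linearly independent. So for $\Delta=0$, the swapped pair $(2,1)$ is an isolated zero of the loss. By continuity, a local minimizer survives near it for small $\Delta$.

## III. Rigidity of Benign Kernels

We test a benign kernel on three infinite supports: a lattice, a lattice with one vacancy, and the real line with a small hole. Lattices force $\hat g$ to be regular or band-limited. Suppose then that three nearby dilates of $1/\hat g$ are linearly independent. The vacancy shows that $\hat g$ decays slowly, while the hole shows that it decays fast, and the two rates are incompatible. The resulting linear relation yields (1).

### A. Monotone Triples

Call $x_1<x_2<x_3$ a *monotone triple* if $d_{x_2}(z)\le d_{x_1}(z)$ for every finite $\mathcal T$ and every $z\in V_{x_3}$. This property depends only on the ratios of the widths. Treating real and imaginary parts separately, we may allow complex signals and complex spans from now on.

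**Lemma 1 (Chord inequality).** *If $g$ is benign, every triple is monotone. For a monotone triple, every set $\mathcal T\subset\mathbb R$ and every $z\in L^2$ satisfy*
$$d_{x_2}(z)\le d_{x_1}(z)+2d_{x_3}(z). \tag{5}$$

*Proof.* If a triple is not monotone, some instance with $x^\star=x_3$ has $\mathcal L(x_1)<\mathcal L(x_2)$. As $x\to0$, the normalized atoms tend weakly to zero and their Gram matrix tends to the identity. Hence $\mathcal L(x)\to\frac12\|z\|^2\ge\mathcal L(x_2)$. The loss then has a local minimizer in $(0,x_2)$, so $g$ is not benign.

For finite $\mathcal T$, let $z'$ be the projection of $z$ on $V_{x_3}$. Then
$$d_{x_2}(z)\le d_{x_3}(z)+d_{x_2}(z')\le d_{x_3}(z)+d_{x_1}(z')\le 2d_{x_3}(z)+d_{x_1}(z).$$
For general $\mathcal T$, pass to the limit along increasing finite subsets whose union is dense in $\mathcal T$. ∎

### B. Lattices

For $R>0$ and $\xi\in\mathbb R$, define the fiber
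$$\mathbf G_x(\xi)=\big(\hat g(x(\xi+kR))\big)_{k\in\mathbb Z}.$$
By admissibility, $\xi\mapsto\mathbf G_x(\xi)$ is bounded and continuous with values in $\ell^2$.

**Lemma 2 (Fibers).** *If $x_1<x_2<x_3$ is monotone and the three fibers at $\xi$ are nonzero, then every $\mathbf v\in\ell^2$ satisfies*
$$\operatorname{dist}(\mathbf v,\mathbb C\mathbf G_{x_2}(\xi))\le\operatorname{dist}(\mathbf v,\mathbb C\mathbf G_{x_1}(\xi))+2\operatorname{dist}(\mathbf v,\mathbb C\mathbf G_{x_3}(\xi)). \tag{6}$$

*Proof.* Take $\mathcal T=(2\pi/R)\mathbb Z$. By [13, Theorem 2.14], $V_x$ consists of the $L^2$ functions whose transform is an $R$-periodic function times $\hat g_x$. For $\delta<R/2$, define $z$ by $\hat z(\nu+kR)=v_k$ when $|\nu-\xi|<\delta$, and $\hat z=0$ elsewhere. Then
$$d_x(z)^2=\frac1{2\pi}\int_{|\nu-\xi|<\delta}\operatorname{dist}(\mathbf v,\mathbb C\mathbf G_x(\nu))^2\,d\nu .$$
Insert this in (5), divide by $\sqrt\delta$, and let $\delta\to0$. ∎

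Let $\Sigma=\sup\{\omega:\hat g(\omega)\ne0\}\in(0,\infty]$.

**Lemma 3 (Zeros).** *Let $\xi>0$ and $x_1<1<x_3$. If $\hat g(\xi)=0$ while $\hat g(x_1\xi)$ and $\hat g(x_3\xi)$ are nonzero, then $(x_1,1,x_3)$ is not monotone. In particular, a benign kernel has $\hat g\ne0$ on $(-\Sigma,\Sigma)$.*

*Proof.* Choose $\nu_n\to\Sigma$ with $\nu_n>\xi$ and $\hat g(\nu_n)\ne0$. Take $R=\xi+\nu_n$, and let $\mathbf v$ be the unit vector of index $0$. The fiber $\mathbf G_1(\xi)$ vanishes at index $0$ but not at index $-1$, so the left side of (6) equals $1$.

For $k\ne0$ we have $|\xi+kR|\ge|k|\nu_n$. Hence $\mathbf G_{x_3}(\xi)\to\hat g(x_3\xi)\mathbf v$, whether $\Sigma$ is finite or not, and the last term of (6) tends to zero. The fibers $\mathbf G_{x_1}(\xi)$ stay bounded and have a fixed nonzero entry at index $0$. So the remaining term stays bounded away from $1$, and (6) fails for large $n$. ∎

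**Lemma 4 (Regularity).** *A benign kernel with $\Sigma=\infty$ is regular.*

The proof is in Appendix B.

### C. Vacancies and Holes

Write $F=1/\hat g$.

**Lemma 5 (Three-term relation).** *Let $0<B<\Sigma$, and assume one of the following.*

*(i) $\Sigma<\infty$, $\hat g\ne0$ on $(-\Sigma,\Sigma)$, and $1<\gamma<2-B/\Sigma$.*

*(ii) $g$ is regular and $1<\gamma<2^{1/10}$.*

*If $(\gamma^{-1},1,\gamma)$ is monotone, there are $a,b\in\mathbb C$ with*
$$F(\omega)=aF(\omega/\gamma)+bF(\gamma\omega),\qquad|\omega|\le B. \tag{7}$$

*Proof.* In both cases $\gamma B<\Sigma$, so the three functions in (7) are continuous on $[-B,B]$. Suppose that (7) fails. Then there is a bounded function $\hat z$, supported in $[-B,B]$, such that $f_x(\omega)=\hat z(\omega)F(x\omega)$ satisfies
$$\int f_{1/\gamma}=\int f_\gamma=0,\qquad\int f_1=1. \tag{8}$$
Indeed, take the conjugate of the component of $F$ orthogonal to the other two functions in $L^2([-B,B])$, and normalize it. We apply (5) to this fixed $z$.

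*Step 1: a lattice with a vacancy.* Let $2B<R<2\Sigma$ and $\mathcal T=(2\pi/R)(\mathbb Z\setminus\{0\})$.

For $x=\gamma^{\pm1}$, the $R$-periodization $p$ of $f_x$ has mean zero by (8). Its Fourier series thus involves only the exponentials $e^{-i\omega t}$ with $t\in\mathcal T$. Since the fibers are bounded, $p\hat g_x$ is the transform of an element of $V_x$. It agrees with $\hat z$ on $[-R/2,R/2]$, so
$$d_x(z)^2\lesssim\sup_{|\xi|\le B}\sum_{k\ne0}h(x(\xi+kR))^2 .$$
For $x=1$, define $\phi$ by $\hat\phi=\overline F\,\mathbf 1_{[-R/2,R/2]}$. Then $\phi\perp V_1$, because $\int_{-R/2}^{R/2}e^{-i\omega t}d\omega=0$ for $t\in\mathcal T$. Also $\langle z,\phi\rangle=1/(2\pi)$ by (8). Using $d_1(z)\ge|\langle z,\phi\rangle|/\|\phi\|$ in (5), we get
$$\Big(\int_{-R/2}^{R/2}h^{-2}\Big)^{-1}\lesssim\max_{x=\gamma^{\pm1}}\ \sup_{|\xi|\le B}\ \sum_{k\ne0}h(x(\xi+kR))^2. \tag{9}$$

In case (i), choose $\gamma\Sigma+B<R<2\Sigma$. The right side of (9) then vanishes while the left side is positive, a contradiction. We assume (ii) from now on.

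*Step 2: the transform decays slowly.* By (4), $h(\gamma R/2)\lesssim h(\omega)$ for $|\omega|\le R/2$. For large $R$, the arguments on the right of (9) have modulus at least $|k|R/\gamma^2$. By (4) again, the corresponding values of $h$ are $\lesssim|k|^{-\sigma}h(R/\gamma^3)$. Since $\sigma>1/2$, (9) gives
$$R^{-1}h(\gamma R/2)^2\lesssim h(R/\gamma^3)^2 .$$
With $\beta=2/\gamma^4>1$, this reads $h(\beta\omega)\gtrsim\omega^{-1/2}h(\omega)$ for large $\omega$. Iterating $n$ times from a compact interval gives $\log h(\beta^n\omega_0)\ge-\frac{n^2}4\log\beta-O(n)$. Therefore
$$\log h(\omega)\ge-\frac{\log^2\omega}{4\log\beta}-O(\log\omega),\qquad\omega\to\infty. \tag{10}$$

*Step 3: the line with a hole.* Let $\mathcal T=\mathbb R\setminus(-\varepsilon,\varepsilon)$, and let $PW_\varepsilon$ be the space of transforms of $L^2$ functions supported in $[-\varepsilon,\varepsilon]$. The function $t\mapsto\langle\phi,g_x(\cdot-t)\rangle$ is continuous and has transform $\hat\phi\,\overline{\hat g_x}$. So $\phi\perp V_x$ if and only if $\hat\phi\,\overline{\hat g_x}\in PW_\varepsilon$. By duality,
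$$d_x(z)=\frac1{\sqrt{2\pi}}\sup\Big\{\Big|\int f_x\overline\Phi\,\Big|:\ \Phi\in PW_\varepsilon,\ \|\Phi/h(x\,\cdot)\|\le1\Big\}. \tag{11}$$
Define
$$\kappa(\varepsilon)=\sup\{\|\Phi\|_\infty:\ \Phi\in PW_\varepsilon,\ \|\Phi/h\|\le1\}.$$
This function is nondecreasing, and it is finite because $h\le1$. Bernstein's inequality $\|\Phi'\|_\infty\le\varepsilon\|\Phi\|_\infty$ on $PW_\varepsilon$ gives
$$|\Phi(\omega)-\Phi(0)|\le\varepsilon B\|\Phi\|_\infty,\qquad|\omega|\le B. \tag{12}$$

After rescaling, every $\Phi$ allowed in (11) satisfies $\|\Phi\|_\infty\le\sqrt x\,\kappa(\varepsilon/x)$. By (8) and (12),
$$d_x(z)\lesssim\varepsilon\,\kappa(\gamma\varepsilon),\qquad x=\gamma^{\pm1}. \tag{13}$$

To bound $d_1(z)$ from below, take a nonzero $\Phi\in PW_{\varepsilon/(2\gamma)}$ with $\|\Phi/h\|\le1$. Its modulus attains its maximum $M$ at some point $\xi$. Since $h$ is even, we may assume $\xi\ge0$. We move this peak to the origin by setting
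$$\Psi(\omega)=M^{-1}\,\Phi(\xi+\gamma\omega)\,\Phi(\xi-\gamma\omega).$$
Then $\Psi\in PW_\varepsilon$ and $|\Psi(0)|=\|\Psi\|_\infty=M$. Moreover $|\Psi(\omega)|\le|\Phi(\xi+\gamma|\omega|)|$, and (4) gives $h(\xi+\gamma|\omega|)\lesssim h(\omega)$ uniformly in $\xi$. Hence $\|\Psi/h\|\lesssim1$.

By (8) and (12), $|\int f_1\overline\Psi|\ge M/2$ for small $\varepsilon$. Taking the supremum over $\Phi$ gives
$$d_1(z)\gtrsim\kappa\big(\varepsilon/(2\gamma)\big). \tag{14}$$
Together, (5), (13) and (14) yield $\kappa\big(\varepsilon/(2\gamma^2)\big)\lesssim\varepsilon\,\kappa(\varepsilon)$ for small $\varepsilon$. Iterating,
$$\log\kappa(\varepsilon)\le-\frac{\log^2(1/\varepsilon)}{2\log(2\gamma^2)}+O(\log(1/\varepsilon)),\qquad\varepsilon\to0. \tag{15}$$

*Step 4: comparison of the rates.* With $\operatorname{sinc}\theta=\sin\theta/\theta$, let
$$\Phi_0(\omega)=\prod_{j\ge1}\operatorname{sinc}\big(\omega/(2j^2)\big).$$
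Then $\Phi_0\in PW_1$ and $\Phi_0(0)=1$. Each factor with $2ej^2\le|\omega|$ has modulus at most $1/e$, so $|\Phi_0(\omega)|\lesssim e^{-\sqrt{|\omega|/(2e)}}$.

Fix $A>1/(4\log\beta)$. For $\varepsilon\le1$ we have $\log(2+|\nu|/\varepsilon)\le\log(1/\varepsilon)+\log(2+|\nu|)$. So (10) and Young's inequality give a constant $C$ such that
$$1/h(\nu/\varepsilon)\lesssim\exp\big(A\log^2(1/\varepsilon)+C\log^2(2+|\nu|)\big).$$
Consequently,
$$\kappa(\varepsilon)\ge\|\Phi_0(\varepsilon\,\cdot)/h\|^{-1}\gtrsim\sqrt\varepsilon\,e^{-A\log^2(1/\varepsilon)} .$$
Compare this with (15), and let $A$ decrease to $1/(4\log\beta)$. We obtain $\beta^2\le2\gamma^2$, that is, $\gamma^{10}\ge2$. This contradicts (ii). ∎

### D. Identification of the Kernel

**Lemma 6 (Functional equation).** *Let $0<B<\Sigma$, with $\hat g\neq0$ on $(-\Sigma,\Sigma)$. Suppose that (7) holds for a sequence $\gamma_n\downarrow1$, with coefficients depending on $n$. Then $F(\omega)=1+c\,\omega^\alpha$ on $[0,B]$ for some $c\ne0$ and $\alpha>0$.*

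*Proof.* Let $H=F-1$. Since $|\hat g|<1$ away from the origin, $H$ vanishes only at $0$. Fix $\gamma=\gamma_n$. Evaluating (7) at $0$ gives $a+b=1$, so
$$a\big(H(\omega)-H(\omega/\gamma)\big)=b\big(H(\gamma\omega)-H(\omega)\big).$$
Sum this identity over the points $\omega\gamma^{-k}$, $k\ge0$. The sums telescope to $aH(\omega)=bH(\gamma\omega)$. Thus $a,b\ne0$, and $H(\omega/\gamma)/H(\omega)$ is constant on $0<|\omega|\le B$. The constant is real, because $H(-\omega)=\overline{H(\omega)}$.

It follows that $H(x\omega)/H(\omega)$ is real and independent of $\omega\in(0,B]$ whenever $x=\gamma_n^{-k}$. These values of $x$ are dense in $(0,1]$, so the same holds for all $x\in(0,1]$. The ratio is a continuous, nonvanishing, multiplicative real function of $x$. It therefore equals $x^\alpha$, and $H(0)=0$ gives $\alpha>0$. ∎

*Proof of Theorem 1.* A geometric stable kernel is benign by (2).

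Conversely, let $g$ be benign. By Lemmas 1, 3 and 4, all triples are monotone, and for each $B<\Sigma$, Lemma 5 applies to all $\gamma$ close to $1$. By Lemma 6, $F(\omega)=1+c\,\omega^\alpha$ on $[0,B]$. The constants $c$ and $\alpha$ cannot depend on $B$, so the formula holds on $[0,\Sigma)$. If $\Sigma$ were finite, $F$ would be unbounded near $\Sigma$. Hence $\Sigma=\infty$, and (1) holds.

If $g$ has finite variance, then $\psi$ is twice continuously differentiable at $0$. The case $\alpha>2$ would give zero variance. This leaves $\psi(\omega)=b^2\omega^2$ and $\psi(\omega)=ib\omega$ with $b$ real, which are the two listed kernels. ∎

*Proof of Theorem 3.* If the conclusion fails, then $(\gamma_n^{-1},1,\gamma_n)$ is monotone for some sequence $\gamma_n\downarrow1$. If $\hat g$ has an isolated zero, this contradicts Lemma 3. If $g$ is regular, Lemmas 5 and 6 show that $g$ is geometric stable, which is excluded. ∎

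## IV. Application to Standard Line Shapes

**Corollary 1.** *The kernel proportional to $e^{-|t|^u}$, $u>0$, is benign if and only if $u=1$. For every $u\neq1$, and for the Lorentzian and Voigt kernels, the conclusion of Theorem 3 holds.*

*Proof.* All these kernels have bounded variation. The $u$-Laplace kernel has finite variance, so the first claim follows from Theorem 1.

For $u<2$, its transform is a multiple of the symmetric $u$-stable density. That density is positive and asymptotic to a constant times $|\omega|^{-1-u}$ [14], so the kernel is regular. For $u>2$, the transform is real and entire. It takes negative values because $e^{-|t|^u}$ is not positive definite [14], so it has an isolated zero.

The Gaussian, Lorentzian and Voigt kernels have transforms $e^{-a|\omega|-b\omega^2}$. They are regular and not of the form (1). ∎

The instances behind Theorem 3 may have many spikes and amplitudes of both signs. For the Gaussian kernel, three equal spikes already produce a spurious minimizer near the ground truth.

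**Example 1.** Let $g(t)\propto e^{-t^2}$, $\mathcal T=\{-\Delta,0,\Delta\}$ and $\mathbf y^\star=\frac13(1,1,1)$. Write $x^2=(x^\star)^2+2\tau\Delta^2$ and $\theta=\Delta\omega$. Then
$$\hat z=\hat g_x\,e^{\tau\theta^2/2}\,\frac{1+2\cos\theta}3 .$$
With $b=\frac23-\tau$, Taylor expansion gives
$$e^{\tau\theta^2/2}\,\frac{1+2\cos\theta}{3}=(1-b+b\cos\theta)+\frac{\tau(\tau-1)}8\,\theta^4+O(\theta^6).$$
The first term corresponds to an element of $V_x$, and the remainder contributes $O(\Delta^6)$ in $L^2$.

As $\Delta\to0$, the space $V_x$ tends to the span of $g_{x^\star}$, $g'_{x^\star}$ and $g''_{x^\star}$, which does not contain $g^{(4)}_{x^\star}$. Therefore
$$\Delta^{-8}\mathcal L\longrightarrow C\,\tau^2(\tau-1)^2$$
locally uniformly in $\tau$, with $C>0$. For small $\Delta$, the loss thus has a spurious local minimizer at $x^2=(x^\star)^2+(2+o(1))\Delta^2$.

### Discussion

The coherence bounds of [2] improve as the tails of the kernel become lighter. The worst case over supports is not ordered in this way: $u=1$ is benign, while every smaller or larger $u$ fails arbitrarily close to the ground truth.

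For $u$-Laplace kernels, this dichotomy carries over to sampled data. Up to the grid spacing, the sampled Gram matrices are Riemann sums. As the grid becomes finer and longer, they converge together with two derivatives in $x$, uniformly on compact sets of widths. So for a fixed instance and a compact feasible interval, both the barriers for $u\ne1$ and the uniqueness of the stationary point for $u=1$ persist on all sufficiently fine and long grids. The grid required depends on the instance.

## V. Conclusion, Perspectives

The absence of spurious minima in width estimation characterizes the strictly geometric stable kernels. For these kernels, the landscape admits global bounds that involve no separation condition. For every other admissible kernel, some finite support produces a spurious minimizer.

Two questions remain open. The proof of necessity uses signed amplitudes, so the class of benign kernels may grow when the true amplitudes are nonnegative. Example 1 shows that this larger class would still exclude the Gaussian. The comparison of rates in Lemma 5 is also one-dimensional, and a classification for images would need a new estimate.

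## Appendix A. Curvature of the Projected Loss

We prove Theorem 2(b), with the notation of its proof. Fix $\lambda_0\ne1$, and let $r\ne0$ be the residual at $\lambda_0$. Define $\phi_\lambda\in L^2$ by
$$\hat\phi_\lambda=\hat r\;\overline{\left(\frac{1+\lambda\psi}{1+\lambda_0\psi}\right)} .$$
Then $\langle\phi_\lambda,k_\lambda(\cdot-t)\rangle=\langle r,k_{\lambda_0}(\cdot-t)\rangle=0$ for $t\in\mathcal T$. Hence
$$\mathcal L(\lambda)\ge\frac{\langle z,\phi_\lambda\rangle^2}{2\|\phi_\lambda\|^2},$$
with equality at $\lambda_0$.

Put $\delta=\lambda-1$. The quantity $\langle z,\phi_\lambda\rangle$ is affine in $\lambda$ and vanishes at $\lambda=1$, so it is proportional to $\delta$. Next, $1+\lambda\psi=(1+\psi)(1+\delta\zeta)$, where $\zeta=1-\hat k_1$ lies in the disk with diameter $[0,1]$. Thus $\|\phi_\lambda\|^2$ is proportional to
$$Q(\delta)=1+2m_1\delta+m_2\delta^2 .$$
Here $m_1$ and $m_2$ are the averages of $\operatorname{Re}\zeta$ and $|\zeta|^2$ under the probability density proportional to $|\hat\phi_1|^2$. In particular $0\le m_2\le m_1\le1$.

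So a multiple of $\delta^2/Q(\delta)$ touches $\mathcal L$ from below at $\lambda_0$. Comparing second derivatives at $\lambda=\lambda_0$ gives
$$\mathcal L''\ge\frac{2\mathcal L}{\delta^2}\cdot\frac{N}{Q^2},\qquad N=1-3m_2\delta^2-2m_1m_2\delta^3 .$$

For $0<\delta\le1/2$, we have $N\ge1-3\delta^2-2\delta^3=\lambda^2(3-2\lambda)$ and $Q\le\lambda^2$. Part (a) gives $2\mathcal L/\delta^2\ge J^2/\lambda^2$.

For $-8/9\le\delta<0$, we have $Q\le1$ and $2\mathcal L/\delta^2\ge J^2$. Minimizing over $m_2$ gives
$$N\ge1-3m_2\delta^2+2m_2^2|\delta|^3\ge1-\tfrac98|\delta|=\tfrac{9\lambda-1}{8}.$$
Both stated bounds follow. ∎

## Appendix B. Regularity of Benign Kernels

We prove Lemma 4. The first step uses the convergence mechanism of self-contracted curves [15]. The second is a Baire argument of the kind used in regular variation [16].

By Lemma 3, $h>0$. Fix $1/2<\sigma<\sigma'<s$, and put $W(\omega)=(1+\omega)^\sigma h(\omega)$. This function is continuous, positive and bounded on $[0,\infty)$.

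*Pointwise ratios.* Let $x_n$ maximize $\omega^{\sigma'}h(\omega)$ on $[n,\infty)$. Then $x_n\to\infty$, and $h(\omega)\le(x_n/\omega)^{\sigma'}h(x_n)$ for $\omega\ge x_n$.

Fix $\rho>1$, and take $\xi=1$ and $R=1+\rho$. The vectors $\mathbf u_n=\mathbf G_{x_n}(1)/\hat g(x_n)$ have entry $1$ at index $0$. Their $k$-th entries are bounded by $|1+kR|^{-\sigma'}$, so they form a precompact set in $\ell^2$. Pass to a subsequence along which $x_n$ increases strictly and $\mathbf u_n\to\mathbf u$.

For $x_n<x<x_{n+1}$, Lemma 2 gives
$$\operatorname{dist}(\mathbf u,\mathbb C\mathbf G_x(1))\le\|\mathbf u-\mathbf u_n\|+2\|\mathbf u-\mathbf u_{n+1}\| .$$
Thus suitable multiples of $\mathbf G_x(1)$ converge to $\mathbf u$ as $x\to\infty$. Comparing the entries of index $-1$ and $0$, we find that $h(\rho x)/h(x)$ converges to a limit of at most $\rho^{-\sigma'}$. In particular, $W(\rho x)\le W(x)$ for all large $x$.

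*Uniformity.* The sets
$$E_n=\{\rho\ge1:\ W(\rho x)\le W(x)\text{ for all }x\ge n\}$$
are closed, increasing in $n$, and stable under multiplication. By the first step, they cover $[1,\infty)$.

Fix $\gamma>1$. By Baire's theorem, some $E_m$ contains an open interval $I\subset(1,\gamma)$. Every $\rho\ge\gamma$ lies in $\rho'I$ for some $\rho'>1$, and this open set is contained in some $E_n$. By compactness, $[\gamma,\gamma^2]\subset E_{n_0}$ for some $n_0$. Multiplication then gives $[\gamma,\infty)\subset E_{n_0}$.

This proves (4) for $\omega\ge n_0$. For $\omega\le n_0$, it holds because $W$ is bounded and has a positive minimum on $[0,n_0]$. ∎
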